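# A sharp, dimension-free sample threshold for almost exact recovery of random Gaussian Bayesian networks with growing variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known lower bounds for learning a sparse Bayesian network on $M$ variables grow like $\log M$. We show that a constant number of samples can suffice to learn almost all of a random network, and we locate the threshold. We consider linear Gaussian networks in which each node chooses a fixed number $S\ge2$ of parents uniformly among its predecessors in an unknown order. The weights are i.i.d. and symmetric, with a bounded density and finite moments, and the noise variances are bounded above and below. Let $\gamma=\min_{0<\alpha\le2}(S\,\mathbb E|w|^\alpha-1)/\alpha$. If $\gamma>0$, any fixed sample size $N>S+S/\gamma$ lets a polynomial-time procedure recover the parent sets of all but $o(M)$ nodes. If instead $N<S+S/\gamma$, no procedure that outputs $O(M)$ edges finds a positive fraction of the true ones. For $\gamma\le0$, this failure persists whenever $N=o(\log M/\log\log M)$. With weights uniform on $\pm[1/2,2]$, exactly $S+2$ samples are necessary and sufficient for almost exact recovery. Recovering every edge is impossible with bounded $N$. We also find the recoverable fraction of a random layered network with known layers, logarithmic depth and growing variances.

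## 1 Introduction

**Motivation:** How many samples does it take to learn a Bayesian network with $M$ variables and $S$ parents per node? Ghoshal and Honorio [1] drew the graph uniformly from a layered ensemble and used Fano's inequality to obtain lower bounds of the form $S\log M/K_{\max}$. Here $K_{\max}$ bounds the Kullback–Leibler divergence between candidate conditional distributions of a node. They asked what happens without layers, where this divergence is hard to control, and whether structure learning has sharp phase transitions.

We address both questions for linear Gaussian networks with random weights. For a large class of weight distributions, the number of samples needed to learn almost all of the graph does not grow with $M$. For example, take two parents per node and the weight distribution commonly used in simulations [10]. As $M\to\infty$, four samples reveal almost every parent set, while three reveal almost no edge.

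**Comparison with worst-case bounds:** Minimax lower bounds, for Bayesian networks and Markov random fields alike, use ensembles in which a sample carries a bounded amount of information about each node. In a directed model, bounded local parameters do not enforce this, because variance accumulates along paths. We show that a typical node has standard deviation $M^{\gamma+o(1)}$ when $\gamma>0$, while its own noise stays bounded.

This suggests the threshold. Fitting $S$ unknown weights uses up $S$ samples. Each further sample supplies about $\gamma\log M$ nats, and naming the parents takes $S\log M$ nats. To prove it, we must handle candidate parents that are strongly dependent, and we must orient the edges without knowing the order.

**Contribution:** Under the model of Section 3, we prove the following.

- (I) For $\gamma>0$, almost exact recovery has an all-or-nothing transition at $N=S+S/\gamma$. The procedure that attains it runs in polynomial time for fixed $S$, takes only the data and $S$ as input, and is unaffected by rescaling the variables. The converse holds even if the order is known.
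- (II) A bounded sample size suffices for almost exact recovery if and only if $\gamma>0$. For $\gamma<0$, no positive fraction of the edges can be found from $o(\log M)$ samples.
- (III) For layered networks with known layers, logarithmic depth and a positive growth exponent, we determine the fraction of parent sets that a fixed $N>S$ can recover.

**Outline:** Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the main results, and Section 5 applies them to common networks. Section 6 lists what remains open. Complete proofs are in the Appendix.

## 2 Related Work

The bounds of [1] were extended in [2] to general sparse directed acyclic graphs (DAGs), assuming that the local divergences are bounded. For Gaussian networks with equal noise variances and bounded condition number, Gao, Tai and Aragam [3] proved that the minimax sample size has order $S\log(M/S)$. Daskalakis, Kandiros and Yao [4] removed the condition number assumption. Under faithfulness assumptions, Kalisch and Bühlmann [5] gave upper bounds, and optimal rates for polytrees and polyforests appear in [6, 7]. For Gaussian Markov random fields, see [8, 9]. These results concern exact recovery, and their sample sizes grow at least logarithmically in $M$. Ours concern almost exact recovery of a typical network, so they do not conflict.

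Reisach et al. [11, 12] showed that variances and explained variances tend to increase along the causal order in simulated networks, and that simple sorting methods exploit this. Ormaniec et al. [13] studied the resulting near-determinism and proposed a model that avoids it. Our theorems quantify what the effect is worth in samples.

For a single regression with an independent Gaussian design, $S+1$ noiseless measurements identify an $S$-sparse vector [15]. Reeves, Xu and Zadik [16] proved an all-or-nothing transition in the noisy case. These are the closest precedents for the form of our threshold. In our problem, the design is generated by the unknown network itself.

Our graph model is the uniform random recursive DAG [17], with parents drawn without replacement. The formula for $\gamma$ is the free energy of a directed polymer on a tree [18], and the same function of $\alpha$ appears in kinetic models [19]. Our orientation step is the peeling decoder for erasure codes [20]. We also use a small-ball theorem of Rudelson and Vershynin [21] and two classical theorems on branching random walks [22].

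## 3 Problem Formulation

Fix $S\ge2$. Each non-root node $i$ has a *pool* of $n_i$ earlier nodes. Its parent set $\pi_i$ is a uniformly random $S$-subset of the pool, independently across nodes. We consider two ensembles.

- In the **ordered ensemble**, nodes $1,\dots,S$ are roots and the pool of node $i>S$ is $\{1,\dots,i-1\}$. The learner receives the variables in a uniformly random order. We write $V_t=\{1,\dots,\lfloor e^t\rfloor\}$.
- In the **layered ensemble**, there are known layers $V_0,\dots,V_{L-1}$, each of width $W=M/L$. The nodes of $V_0$ are roots, and the pool of a node in $V_t$ is $V_{t-1}$.

The variables satisfy
$$X_i=\sum_{j\in\pi_i}w_{ij}X_j+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,\sigma_i^2)\ \text{independent}.\tag{1}$$
The weights are i.i.d. from a fixed law $\nu$ and independent of the graph. Throughout, $\nu$ is symmetric about zero, has a bounded density and has all moments finite. The $\sigma_i$ are arbitrary deterministic numbers in a fixed interval $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$.

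The *network*, meaning the graph and its weights, is drawn once. The learner then sees $N$ i.i.d. samples from (1). We write $x_i\in\mathbb R^N$ for the observations of $X_i$, and $x_T$ for the matrix with columns $x_j$, $j\in T$. We write $\|X_i\|$ for the standard deviation of $X_i$ given the network. Every node counts as its own ancestor and descendant.

A procedure achieves **almost exact recovery** if the expected number of nodes with $\hat\pi_i\ne\pi_i$ is $o(M)$. We say that **recovery fails completely** if every procedure that outputs $O(M)$ pairs of nodes outputs only $o(M)$ adjacent pairs in expectation, even when it is told the order, $\nu$ and the $\sigma_i$.

Let $m(\alpha)=\mathbb E|w|^\alpha$ for $w\sim\nu$. The *growth exponent* is
$$\gamma=\min_{0<\alpha\le2}\frac{\psi(\alpha)}{\alpha},\qquad
\psi(\alpha)=\begin{cases}S\,m(\alpha)-1&\text{(ordered)},\\ \log(S\,m(\alpha))&\text{(layered)}.\end{cases}\tag{2}$$
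The minimum is attained because $\psi$ is continuous and $\psi(0)>0$.

The lemmas treat both ensembles together. In the ordered ensemble we take $t=\log M\to\infty$. In the layered ensemble we take $W\to\infty$ and an integer $t$ with $t/\log W\to a\in(0,\infty)$, and we ignore layers deeper than $t$. Let $b=\lim t^{-1}\log|V_t|$, which equals $1$ and $1/a$ respectively. "With high probability" (w.h.p.) means with probability tending to one.

## 4 Main Results

The first lemma shows that variance grows at rate $\gamma$, and does so in any fixed number of directions at once.

**Lemma 1 (Growth).** *Let $J,J_1,\dots,J_K$ be independent uniform elements of $V_t$, independent of the network.*

*(i) Let $\alpha\in(0,2]$. Then $\mathbb E\|X_J\|^\alpha\le C(1+t)e^{\psi(\alpha)t}$ if $\psi(\alpha)\ge0$, and $\mathbb E\|X_J\|^\alpha\le C$ if $\psi(\alpha)<0$.*

*(ii) Let $\gamma>0$, and fix $K$ and $\epsilon>0$. W.h.p., all eigenvalues of the covariance matrix of $(X_{J_1},\dots,X_{J_K})$ lie in $[e^{2(\gamma-\epsilon)t},e^{2(\gamma+\epsilon)t}]$.*

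The true parents explain a node up to bounded noise. The second lemma shows that every other set of $S$ non-descendants leaves a residual with the full growth exponent. This includes sets that contain siblings, grandparents, or all but one of the parents.

**Lemma 2 (Separation).** *Let $\gamma>0$ and $\epsilon>0$, and let $i$ be uniform in $V_t$. W.h.p., every $S$-set $T\ne\pi_i$ of non-descendants of $i$ satisfies*
$$\operatorname{Var}(X_i\mid X_T)\ge e^{2(\gamma-\epsilon)t}.$$

The following procedure looks for nearly dependent sets of $S+1$ columns and then decides which member of each set is the child.

**Procedure Peel.**

1. For each set $A$ of $S+1$ nodes, compute
$$\rho(A)=\max_{v\in A}\ \frac{\operatorname{dist}(x_v,\operatorname{span}x_{A\setminus\{v\}})}{|x_v|}.$$
2. Make one run for each threshold $\tau$ among the computed values. Start with all sets that have $\rho(A)\le\tau$, which we call *circuits*. While some node $v$ lies in exactly one remaining circuit $A$, assign $A$ to $v$ and delete $A$.
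3. Keep a run with the most assignments. Output $\hat\pi_v=A\setminus\{v\}$ if $A$ was assigned to $v$, and $\hat\pi_v=\emptyset$ if nothing was.

Ties are broken arbitrarily. For fixed $N$ and $S$, Peel takes $O(M^{2S+2})$ arithmetic operations.

**Theorem 1 (Sharp threshold).** *Consider the ordered ensemble as $M\to\infty$.*

- *(A) If $\gamma>0$ and $N>S+S/\gamma$ is fixed, Peel achieves almost exact recovery.*
- *(B) If $\gamma>0$ and $N<S+S/\gamma$ is fixed, recovery fails completely.*
- *(C) Recovery also fails completely if $\gamma=0$ and $N=o(\log M/\log\log M)$, or if $\gamma<0$ and $N=o(\log M)$.*

*Proof Sketch.* By Lemma 2, a wrong parent set fits a typical node with probability at most $M^{-\gamma(N-S)+o(1)}$, and there are at most $M^S$ such sets. Above the threshold, the only circuits through a typical node therefore consist of a child and its parents. A childless node lies in one circuit, so peeling starts there and moves towards the roots. For (B) and (C), we show that a typical true edge has vanishing posterior probability. $\square$

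Part (A) cannot be strengthened to exact recovery.

**Proposition 1.** *In the ordered ensemble with $N$ fixed, the probability that any given procedure recovers the entire skeleton tends to zero.*

| Weights | Recovery fails completely | Peel is almost exact |
|---|---|---|
| Any $\nu$ with $\gamma>0$ | $N<S+S/\gamma$ | $N>S+S/\gamma$ |
| Uniform on $\pm[1/2,2]$ | $N\le S+1$ | $N\ge S+2$ |
| Uniform on $[-1,1]$, $S\ge4$ | $N<S+\frac{6S}{S-3}$ | $N>S+\frac{6S}{S-3}$ |
| Uniform on $[-1,1]$, $S=3$ | $N=o(\log M/\log\log M)$ | for no fixed $N$ |
| Uniform on $[-1,1]$, $S=2$ | $N=o(\log M)$ | for no fixed $N$ |

Table 1: Sample thresholds for the ordered ensemble.

## 5 Implications for Commonly Used Bayesian Networks

### 5.1 Networks with Benchmark Weights

Many simulation studies follow [10] and draw weights uniformly from $[-2,-1/2]\cup[1/2,2]$.

**Corollary 1.** *For these weights in the ordered ensemble, and every $S\ge2$, Peel achieves almost exact recovery from $S+2$ samples. Recovery from $S+1$ samples fails completely.*

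**Remarks:** Standardizing the data does not remove the effect. Multiply columns of length $N+1$ by a fixed $N\times(N+1)$ matrix whose rows are orthonormal and orthogonal to the all-ones vector. This maps standardized columns to rescaled columns of $N$ i.i.d. centered samples, and $\rho$ ignores scale. So $S+3$ standardized samples suffice. The corollary concerns our graph ensemble and makes no claim about Erdős–Rényi DAGs.

### 5.2 Networks with Weights in $[-1,1]$

Uniform weights on $[-1,1]$ are used in the study of strong faithfulness [14]. Here $m(\alpha)=1/(1+\alpha)$. In the ordered ensemble, (2) gives $\gamma<0$ for $S=2$, and $\gamma=(S-3)/6$ for $S\ge3$. This yields the last three rows of Table 1.

**Remarks:** Adding edges can make learning much easier. With three parents per node, no bounded sample size finds a positive fraction of the edges. With four parents, 29 samples find almost all of them.

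### 5.3 Layered Networks

It was suggested in [1] that deep layered networks are comparatively easy to learn. For random weights, we can give the exact trade-off between depth and samples.

**Theorem 2 (Depth and samples).** *Consider the layered ensemble with $\gamma>0$, fixed $N>S$, $W\to\infty$ and $L/\log W\to\kappa\in(0,\infty)$. The largest achievable expected fraction of correctly recovered parent sets converges to*
$$\max\Big\{0,\ 1-\frac{S}{\kappa\gamma(N-S)}\Big\}.$$
*This limit is attained by regressing each node on the best $S$-subset of the preceding layer.*

**Remarks:** The proof locates a critical depth $S\log W/(\gamma(N-S))$. Almost all parent sets beyond this depth can be learned, and almost none before it. The deterministic averaging weights of [1] lie outside our assumptions.

### 5.4 Discrete Networks

Conditional probability table, noisy-OR and logistic networks show no such effect. Suppose the graph comes from the ordered ensemble, each variable takes $v$ values, and the local parameters are independent across nodes. Formula (7) in the Appendix then holds with probabilities $p_T\le1$ in place of densities. Also, $\bar p(x_i)\ge\delta v^{-N}$ except with probability $\delta$. Every candidate parent of $i$ then has posterior probability at most $Sv^N/(\delta n_i)$. As in the proof of Theorem 1(B), recovery fails completely whenever $v^N=o(M)$.

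## 6 Conclusion

For the random Gaussian networks studied here, one explicit exponent decides whether almost exact recovery needs a growing number of samples. When the exponent is positive, the threshold in the ordered ensemble is $S+S/\gamma$. Knowing the order, the weight law or the noise variances does not lower it.

Our results are asymptotic, give no rate for the $o(M)$ error, and assume exact real-valued observations. They do not decide the boundary case $N=S+S/\gamma$, and we do not claim that the bounds for $\gamma\le0$ are tight. The growth rate of the sample size needed for exact recovery also remains open.

## Appendix

### Preliminaries

Rescale all variables by a common factor so that $\sigma_{\min}=1$. Constants $C$ may depend on $S$, $\nu$, $\sigma_{\max}$ and parameters that have been fixed. All estimates are uniform in the $\sigma_i$.

Given the network, we view the $X_i$ as vectors in the span of the noises, with covariance as the inner product. Thus $\operatorname{Var}(X_i\mid X_T)=\operatorname{dist}(X_i,\operatorname{span}X_T)^2$.

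Let $|T|=S\le N$ and $i\notin T$. Given the network, the ratios $|x_i|/\|X_i\|$ and $\det(x_T^\top x_T)/\det\operatorname{Cov}(X_T)$ are positive random variables whose laws depend only on $N$ and $S$. For $N>S$, the variable $\operatorname{dist}(x_i,\operatorname{span}x_T)^2$ has the law of $\operatorname{Var}(X_i\mid X_T)\chi^2_{N-S}$. Hence
$$\Pr\{\operatorname{dist}(x_i,\operatorname{span}x_T)\le r\mid\text{network}\}\le\Big(\frac{r^2}{\operatorname{Var}(X_i\mid X_T)}\Big)^{(N-S)/2}.\tag{3}$$

We use the following published results.

**Fact 1** [21]. If $w$ has independent coordinates with densities at most $c$, its orthogonal projection onto any $d$-dimensional subspace has density at most $(Cc)^d$, where $C$ is absolute.

**Fact 2** [22, Chapters 1 and 3]. Consider a branching random walk in which every particle has at least one offspring. Write the positions in generation $n$ as $\log|g_u|$, and let $Z_n=\sum_ug_u^2$. Suppose that $\psi(\alpha)=\log\mathbb E\sum_u|g_u|^\alpha$, with the sum over generation one, is finite for all $\alpha\ge0$, and that $\psi(0)>0$.

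- (Hammersley–Kingman–Biggins.) Almost surely, $n^{-1}\max_u\log|g_u|\to\inf_{\alpha>0}\psi(\alpha)/\alpha$.
- (Biggins.) If $2\psi'(2)<\psi(2)$ and $\mathbb EZ_1\log^+Z_1<\infty$, then $Z_ne^{-n\psi(2)}$ has an almost surely positive limit.

Fact 1 implies that, for Euclidean vectors $v_u$ and i.i.d. $w_u\sim\nu$,
$$\mathbb E\log\Big\|\sum_uw_uv_u\Big\|^2\ge\log\sum_u\|v_u\|^2-C_0,\tag{4}$$
where $C_0\ge0$ depends only on $\nu$. To see this, diagonalize the Gram matrix. The squared norm becomes $\sum_k\lambda_k\langle e_k,w\rangle^2$, with unit vectors $e_k$ and $\sum_k\lambda_k=\sum_u\|v_u\|^2$. By concavity, its logarithm is at least $\log\sum_k\lambda_k$ plus a weighted average of the terms $\log\langle e_k,w\rangle^2$. Each term has expectation at least $-C_0$, by Fact 1 with $d=1$.

Define a *cascade* as follows. Start with one particle of weight $1$. When a particle dies, it is replaced by $S$ particles, whose weights are its own weight times independent draws from $\nu$. Lifetimes are independent $\mathrm{Exp}(1)$ variables for the ordered ensemble, and equal $1$ for the layered ensemble. Let $Z_\Delta$ be the sum of squared weights just after integer time $\Delta$.

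**Lemma 3 (Cascade).** $\liminf_{\Delta\to\infty}\Delta^{-1}\mathbb E\log Z_\Delta\ge2\gamma$.

*Proof.* At integer times the cascade is a branching random walk. In the ordered case, at time one,
$$\mathbb E\sum_u|g_u|^\alpha=\sum_{k\ge0}(Sm(\alpha))^k\frac{e^{-1}}{k!}=e^{Sm(\alpha)-1}.$$
In the layered case the expectation is $Sm(\alpha)$. So the function $\psi$ of Fact 2 is that of (2).

The population at a fixed time has a finite second moment. If $n$ is the population at time one, Hölder's inequality gives $Z_1^{3/2}\le n(\sum g_u^6)^{1/2}\le n^2+\sum g_u^6$. Hence $\mathbb EZ_1\log^+Z_1<\infty$.

By convexity, $\alpha\psi'(\alpha)-\psi(\alpha)$ is nondecreasing. If it is negative at $\alpha=2$, then $\gamma=\psi(2)/2$ and the second part of Fact 2 applies. Otherwise $\gamma=\inf_{\alpha>0}\psi(\alpha)/\alpha$, and we use the first part together with $Z_\Delta\ge\max_ug_u^2$. In both cases, $\liminf\Delta^{-1}\log Z_\Delta\ge2\gamma$ almost surely.

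Finally, $\Delta^{-1}\log Z_\Delta\ge2\Delta^{-1}\sum\log|w|$, where the sum runs along the line of first offspring. This lower bound is bounded in $L^2$, so Fatou's lemma applies. $\square$

For a fixed integer $\Delta\ge1$, let $H$ consist of the nodes after $V_{t-\Delta}$, up to and including $V_t$. An *entry edge* is an edge from $V_{t-\Delta}$ into $H$. Given the graph induced on $H$, the remaining parents of each node of $H$ form a uniform subset of $V_{t-\Delta}$ of the required size. These subsets are independent of one another and of the network before $H$.

Let $i$ be uniform in $V_t$. Let $B_r$ be the ball of radius $r$ about $i$ in the skeleton induced on $H$, taken to be empty if $i\notin H$.

**Lemma 4 (Local structure).** *Fix $r$ and $\eta>0$.*

*(a) For each $\Delta$ there is an $R$ such that, with probability at least $1-\eta-o(1)$, the ball $B_r$ has at most $R$ nodes and no cycle, and every directed path in $H$ that starts or ends in $B_r$ has fewer than $R$ edges.*

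*(b) If $\Delta$ is large enough, then with probability at least $1-\eta-o(1)$, all nodes within distance $r$ of $i$ in the full skeleton lie in $H$.*

*Proof.* (a) Every node of $H$ has a pool of size at least $|V_{t-\Delta}|\ge|H|/C$. So any $k$ specified pairs in $H$ are all adjacent with probability at most $(C/|H|)^k$. The expected number of self-avoiding paths of length $k$ from $i$ is therefore at most $C^k$, and $\mathbb E|B_r|$ is bounded.

A cycle in $B_r$ yields a connected subgraph containing $i$ with $k\le2r+1$ nodes and $k$ edges. The expected number of such subgraphs is $O(1/|H|)$.

Now suppose a directed path with $R$ edges starts or ends at $v\in B_r$. A shortest path from $i$ to $v$ meets it in at most $r+1$ nodes. Hence some self-avoiding path from $i$ consists of at most $r$ steps, followed by $k=\lfloor(R-r)/(r+1)\rfloor$ steps that are monotone in the node order. The expected number of these is at most $2(r+1)C^{r+k}/k!$, which tends to zero as $R\to\infty$.

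(b) In the layered ensemble, take $\Delta>r$. In the ordered ensemble, use induction on $r$. For $r=0$ the failure probability is $e^{-\Delta}+o(1)$.

Suppose the claim holds for $r$ and $\Delta$ with error $\eta/3$, and take $R$ from (a) with error $\eta/3$. Then at most $SR$ entry edges end in $B_r$. Their tails are uniform in $V_{t-\Delta}$, so they all avoid $V_{t-\Delta'}$ except with probability $SRe^{\Delta-\Delta'}+o(1)$. Children of nodes in $H$ lie in $H$. A large $\Delta'$ therefore gives the claim for $r+1$. $\square$

### Proofs for Main Results

***Proof of Lemma 1 (Growth).***

(i) Averaging over the signs of the weights into $i$ turns $\|X_i\|^2$ into $\sigma_i^2+\sum_{j\in\pi_i}w_{ij}^2\|X_j\|^2$. Since $y\mapsto y^{\alpha/2}$ is concave and subadditive,
$$\mathbb E\|X_i\|^\alpha\le\sigma_{\max}^\alpha+\frac{S\,m(\alpha)}{n_i}\sum_{j\in\text{pool of }i}\mathbb E\|X_j\|^\alpha.$$
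In the ordered ensemble, let $u_n$ be the average of $\mathbb E\|X_j\|^\alpha$ over $j\le n$. Then
$$u_n\le(1+\psi(\alpha)/n)\,u_{n-1}+\sigma_{\max}^\alpha/n.$$
This gives $u_n\le\sigma_{\max}^\alpha n^{\psi(\alpha)}(1+\log n)$ if $\psi(\alpha)\ge0$, and $u_n\le\sigma_{\max}^\alpha/|\psi(\alpha)|$ otherwise. In the layered ensemble, the layer averages satisfy $u_t\le e^{\psi(\alpha)}u_{t-1}+\sigma_{\max}^\alpha$, which gives the claim. In both ensembles the bounds hold for every $t$.

(ii) For distinct nodes, let $\Lambda(j_1,\dots,j_K)$ be the log-determinant of their covariance matrix. Set $\Lambda=0$ if a node is repeated. Each node has conditional variance at least $1$ given earlier nodes. Together with Hadamard's inequality, this gives
$$0\le\Lambda(j_1,\dots,j_K)\le2\sum_k\log\|X_{j_k}\|.$$
Let $\Lambda_s$ be the value of $\Lambda$ at $K$ independent uniform elements of $V_s$, and let $f(s)=\mathbb E\Lambda_s$. Apply (i) at a minimizer of (2). Markov's inequality gives exponential upper tails for $\log\|X_J\|$, and hence
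$$\mathbb E\Lambda_s^2\le C(1+s)^2,\qquad\mathbb E(\Lambda_t/t-2K\gamma)_+\to0.\tag{5}$$
We obtain a matching lower bound by comparing $f(s+\Delta)$ with $f(s)$.

*Step 1: tracing ancestors.* Build a forest whose $K$ roots have independent uniform labels in $V_{s+\Delta}$. A vertex with label in $V_s$ is a leaf. Every other vertex receives $S$ offspring, with independent uniform labels from its pool and i.i.d. edge weights. The forest is independent of the network up to $V_s$. Given its shape and weights, its leaf labels $j_u$ are i.i.d. uniform in $V_s$.

Let $E$ be the event that all labels are distinct. Couple the forest with the network so that, on $E$, it records the actual ancestors of the root labels, with their weights, back to $V_s$. This is possible because $S$ independent uniform labels, conditioned to be distinct, form a uniform $S$-subset.

In the layered ensemble, each tree is the cascade up to time $\Delta$. In the ordered ensemble, write a label as $y+1$. A root has $y=\lfloor|V_{s+\Delta}|U\rfloor$, and an offspring of $y$ has $y'=\lfloor yU\rfloor$, with a fresh uniform $U\in(0,1)$ each time. A vertex is internal exactly when $y\ge|V_s|$. Take the variables $-\log U$ as lifetimes. For large $s$, each tree is then contained in the cascade up to time $\Delta+1$. As $s\to\infty$, it almost surely becomes equal to the cascade up to time $\Delta$.

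In both ensembles, the size of the forest therefore has a bounded second moment. The $k$th label revealed repeats an earlier one with conditional probability at most $k/|V_s|$. Thus $\Pr(E^c)\le C/|V_s|$.

*Step 2: integrating the leaf weights.* For a leaf $u$, let $g_u$ be the product of the weights from its root. Let $h_u$ be the same product without the last weight. If the root is itself a leaf, set both to $1$.

On $E$, the projection of the $k$th root variable onto the noises up to $V_s$ is $Y_k=\sum_ug_uX_{j_u}$, summed over the leaves of tree $k$. Projection can only decrease a Gram determinant, so on $E$,
$$\Lambda_{s+\Delta}\ge\log\|Y_1\wedge\dots\wedge Y_K\|^2.$$
The exterior product is linear in the leaf weights of each tree that has edges. Apply (4) to these trees one at a time, viewing each resulting sum of squares as a squared norm in a direct sum. On $E$, the expectation of the right-hand side over the leaf weights is at least
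$$\log\sum_{u_1,\dots,u_K}\Big(\prod_kh_{u_k}^2\Big)e^{\Lambda(j_{u_1},\dots,j_{u_K})}-KC_0.$$
Let $Z'_k=\sum_uh_u^2$ over the leaves of tree $k$, and let $p(\mathbf u)=\prod_k(h_{u_k}^2/Z'_k)$. By Jensen's inequality, the last display is at least
$$\sum_k\log Z'_k+\sum_{\mathbf u}p(\mathbf u)\Lambda(j_{u_1},\dots,j_{u_K})-KC_0.\tag{6}$$

*Step 3: taking expectations.* The second sum in (6) has expectation exactly $f(s)$. By (5) and Cauchy–Schwarz, restricting it to $E$ loses at most $C(1+s)|V_s|^{-1/2}$.

For the first sum, Jensen's inequality over the leaf weights gives, for each tree $k$,
$$\mathbb E[1_E\log Z'_k]\ge\mathbb E\Big[1_E\log\sum_ug_u^2\Big]-\log^+m(2).$$
The expectation on the right tends to $\mathbb E\log Z_\Delta$ by dominated convergence. A dominating variable is the logarithm of the size of the cascade up to time $\Delta+1$, plus $2\sum|\log|w||$ over its edges.

Since $\Lambda_{s+\Delta}\ge0$ off $E$, we obtain
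$$f(s+\Delta)\ge f(s)+K\big(\mathbb E\log Z_\Delta-C_0-\log^+m(2)\big)-o(1).$$
The error vanishes as $s\to\infty$ in the ordered ensemble, and uniformly over $s\le t-\Delta$ in the layered ensemble. Iterate this inequality and then let $\Delta\to\infty$. Lemma 3 gives $\liminf f(t)/t\ge2K\gamma$.

Together with (5), this shows that $\Lambda_t/t\to2K\gamma$ in probability. By (i), for each $\epsilon'>0$ the largest eigenvalue is w.h.p. at most $e^{2(\gamma+\epsilon')t}$. The smallest eigenvalue is at least the determinant divided by the $(K-1)$th power of the largest. Taking $\epsilon'$ small proves (ii). $\square$

Lemma 1(ii) also applies to the parents of a uniform node $i\in V_t$. They form a uniform $S$-subset of some $V_{t'}$, where $t'/t\to1$ in probability, and they are independent of the network up to $V_{t'}$.

***Proof of Lemma 2 (Separation).***

There are $e^{O(t)}$ possible sets $T$. Fix $K$ so large that their number times $e^{-\epsilon t(K-S-1)/2}$ tends to zero. Fix $D$ with $S^D\ge K$, and fix $\eta>0$.

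*Step 1: a good neighbourhood.* Apply Lemma 4(b), and then Lemma 4(a) three times. We obtain constants $\Delta$, $r$ and $R\ge1$ such that the following hold with probability at least $1-\eta-o(1)$:

- All nodes within distance $D+3$ of $i$ lie in $H$.
- The ball $B_r$ contains all ancestors in $H$ of nodes of $B_3$, and all descendants of those ancestors.
- The ball $B_r$ induces a tree with at most $R$ nodes.
- All weights inside $B_r$ have modulus in $[1/R,R]$.

The last property follows by enlarging $R$, since the weights are independent of the graph.

Each $p\in B_3$ has $S^D$ distinct ancestors at distance $D$. From $K$ of them, follow parents inside $H$ until reaching the head of an entry edge, using a rule that depends only on the graph induced on $H$. These $K$ heads are distinct because $B_r$ is a tree. Choose one entry edge at each head uniformly at random, and call these the *marked edges* of $p$.

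The tails $j_1,\dots,j_K$ of the marked edges are i.i.d. uniform in $V_{t-\Delta}$ and independent of the network before $H$. By Lemma 1(ii), we may also assume that for every $p\in B_3$, their covariance matrix has least eigenvalue at least $e^{2(\gamma-\epsilon/2)t}$. None of these conditions involves the weights of entry edges.

*Step 2: every wrong set leaves a branch uncovered.* Root the tree $B_r$ at $i$. The *branch* at $p$ consists of the nodes whose tree path to $i$ contains $p$. Fix a set $T$ as in the lemma. Call $p\in B_3\setminus\{i\}$ *free* if its neighbour towards $i$ is a child of $p$ in the DAG and the branch at $p$ contains no element of $T$. Being free depends only on the graph and on $T$.

Let $Q=X_i-\sum_{v\in T}\beta_vX_v$ be the population regression residual. Let $a_v$ be the coefficient of $\varepsilon_v$ in $Q$. Then $a_i=1$, because $T$ contains no descendant of $i$. Also $a_v=0$ if $v$ has no descendant in $T\cup\{i\}$, and
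$$a_v=\sum_{c:\,v\in\pi_c}w_{cv}a_c\qquad\text{for }v\notin T\cup\{i\}.$$
In particular, if $p$ is free and $c$ is its neighbour towards $i$, then $a_p=w_{cp}a_c$.

We claim that some free node has $|a_p|\ge1/(2R^3)$. If a parent of $i$ is free, this is immediate. Otherwise, each of the $S$ branches at the parents of $i$ contains exactly one element of $T$. Since $T\ne\pi_i$, some parent $q$ lies outside $T$. Let $z$ be the element of $T$ in its branch. There are two cases.

- Suppose $z$ is not a descendant of $q$. Then $a_q=w_{iq}$. Since $S\ge2$, some parent $p$ of $q$ is free, and $|a_p|\ge R^{-2}$.
- Suppose $z$ is a descendant of $q$, through the child $c\ne i$. Then $a_q=w_{iq}+w_{cq}a_c$, so $\max(|a_q|,|a_c|)\ge1/(R(1+R))$. Every parent of $q$ is free, and so is every parent of $c$ other than $q$. One of these has $|a_p|\ge1/(2R^3)$.

This proves the claim.

*Step 3: a free node cannot be approximated.* Let $p$ be free. For $v\in T\cup\{i\}$, expand $X_v$ as a sum over directed paths ending at $v$. The paths that contain $p$ contribute $c_vX_p$, where $c_v$ is the coefficient of $\varepsilon_p$ in $X_v$. Let $\mathcal U$ be the span of the $S+1$ remainders $X_v-c_vX_p$. Then $Q\in a_pX_p+\mathcal U$, so
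$$\|Q\|\ge|a_p|\operatorname{dist}(X_p,\mathcal U).$$

The heads of the marked edges of $p$ lie in the branch at $p$. A directed path from one of them to $T\cup\{i\}$ stays in $B_r$ and must leave that branch, so it contains $p$. Therefore $\mathcal U$ does not depend on the marked weights $w=(w_1,\dots,w_K)$.

Condition on the graph, the marks and all other weights. A directed path contains at most one entry edge, so
$$X_p=v_0+\sum_{k=1}^Kh_kw_kX_{j_k},$$
where $v_0$, $h_k$ and $X_{j_k}$ are now fixed. Each $h_k$ is the product of the weights along the unique directed path from the $k$th head to $p$. Hence $|h_k|\ge R^{-R}$, and all singular values of the linear part of this map are at least $\lambda=R^{-R}e^{(\gamma-\epsilon/2)t}$.

After projecting out $\mathcal U$, at least $K-S-1$ singular values are still at least $\lambda$. So $\operatorname{dist}(X_p,\mathcal U)\ge\lambda|Pw-y|$ for a fixed orthogonal projection $P$ of rank $K-S-1$ and a fixed vector $y$. Fact 1 gives
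$$\Pr\{\operatorname{dist}(X_p,\mathcal U)\le2R^3e^{(\gamma-\epsilon)t}\}\le Ce^{-\epsilon t(K-S-1)/2}.$$

Take a union bound over $T$ and the at most $R$ free nodes, and apply Step 2. With probability at least $1-\eta-o(1)$, we have $\|Q\|\ge e^{(\gamma-\epsilon)t}$ for every $T$. Since $\eta$ is arbitrary, the lemma follows. $\square$

The next lemma is deterministic. Let $F_k=\{k\}\cup\pi_k$ be the *family* of $k$, and fix $\tau_0>0$. Call a non-root node $k$ *typical* if both of the following hold:

- $\rho(F_k)\le\tau_0$.
- $\operatorname{dist}(x_k,\operatorname{span}x_T)>\tau_0|x_k|$ for every $S$-set $T\ne\pi_k$ of non-descendants of $k$.

Roots are atypical. Call a node *good* if all its descendants are typical.

**Lemma 5 (Peeling).** *Suppose that $g$ nodes are not good and that $d_R$ nodes have more than $R$ descendants. Then Peel errs on at most $(2R+1)g+d_R$ parent sets.*

*Proof.* First consider the threshold $\tau_0$. Let $A$ be a circuit containing a good node $v$, and let $k$ be the latest descendant of $v$ in $A$. Then $k$ is good and has no other descendant in $A$. Typicality forces $A=F_k$. So every circuit through $v$ is the family of a good descendant of $v$.

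When this run stops, no family of a good node remains. Otherwise, the latest good node whose family remains would lie in exactly one remaining circuit. The run therefore makes at least $M-g$ assignments. Unless $g=M$, in which case the lemma is trivial, its circuits are those of one of the thresholds tried by Peel. So the selected run, with threshold $\hat\tau$, also makes at least $M-g$ assignments.

Call a node *missing* if its family is not a circuit at $\hat\tau$. If $\hat\tau\ge\tau_0$, at most $g$ nodes are missing. If $\hat\tau<\tau_0$, at least $M-2g$ good nodes receive assignments, and these are distinct families by the first paragraph. In either case, at most $2g$ nodes are missing.

Suppose $v$ is not missing but is assigned a set other than $F_v$. Then $F_v$ was deleted earlier, so it was assigned to a parent $u$ of $v$. That assignment was also wrong. The map $v\mapsto u$ is injective, because each node receives at most one assignment. The wrongly assigned nodes therefore form at most $2g$ directed paths, each starting at a missing node.

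On each such path, only the last $R$ nodes can have at most $R$ descendants. So at most $2gR+d_R$ nodes are wrongly assigned, and at most $g$ are unassigned. $\square$

***Proof of Theorem 1(A).***

Choose $\beta$ and $\epsilon>0$ with $\frac S{N-S}+2\epsilon<\beta<\gamma-\epsilon$, and set $\tau_0=M^{-\beta}$. We first show that a uniform node $k$ is typical w.h.p.

By Lemma 1, w.h.p. $M^{\gamma-\epsilon}\le|x_v|\le M^{\gamma+\epsilon}$ for all $v\in F_k$. Let $e_k=x_k-\sum_jw_{kj}x_j$ be the noise column of $k$. Each distance in the definition of $\rho(F_k)$ is at most $|e_k|\max(1,\max_j|w_{kj}|^{-1})$, which is bounded in probability. Hence $\rho(F_k)\le\tau_0$ w.h.p.

By Lemma 2 and (3), the second condition of typicality fails with probability at most
$$o(1)+M^S\Big(\frac{M^{\gamma+\epsilon-\beta}}{M^{\gamma-\epsilon}}\Big)^{N-S}=o(1).$$
So the expected number of atypical nodes is $o(M)$.

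Fix $\eta>0$. Call a node *tame* if it lies in $H$, has at most $R$ descendants, and each of these has at most $R$ ancestors in $H$. By Lemma 4, we can choose $\Delta$ and $R$ so that all but $(\eta+o(1))M$ nodes are tame in expectation.

Any node is a descendant of at most $R$ tame nodes. Thus $\mathbb Eg\le(\eta+o(1))M+R\cdot o(M)$. As $g$ does not depend on $\eta$, we get $\mathbb Eg=o(M)$. Also $\mathbb Ed_R\le(\eta+o(1))M$. By Lemma 5, the expected fraction of errors is at most $\eta+o(1)$, and $\eta$ is arbitrary. $\square$

For the converse, reveal the order, $\nu$ and the $\sigma_i$. For an $S$-subset $T$ of the pool of $i$, define
$$p_T(x)=\int\phi_i(x-x_Tw)\,\nu^{\otimes S}(dw),\qquad\bar p=\binom{n_i}S^{-1}\sum_Tp_T,$$
where $\phi_i$ is the density of $\mathcal N(0,\sigma_i^2I_N)$. Then $\bar p$ is the conditional density of $x_i$ given the earlier columns. Parent sets and weights are independent across nodes, so the posterior given all the data factorizes over nodes. In particular,
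$$q_{ij}:=\Pr\{j\in\pi_i\mid\text{data}\}=\frac{\sum_{T\ni j}p_T(x_i)}{\binom{n_i}S\,\bar p(x_i)}.\tag{7}$$

**Lemma 6 (Posterior bound).** *Let $i$ be uniform in $V_t$. Then $\max_{j\in\pi_i}q_{ij}\to0$ in probability in each of these cases:*

*(a) $\gamma>0$ and $N$ is fixed with $S\le N<S+bS/\gamma$;*

*(b) the hypotheses of Theorem 1(C) hold.*

*Proof.* For every ball $B\subset\mathbb R^N$ and every $\delta>0$,
$$\Pr\{x_i\in B,\ \bar p(x_i)\le\delta\}\le\delta\operatorname{vol}(B).\tag{8}$$

(a) By Lemma 1, w.h.p. $|x_i|\le e^{(\gamma+\epsilon)t}$. So (8) gives $\bar p(x_i)\ge e^{-(\gamma+2\epsilon)Nt}$ w.h.p.

For the true parent set, bound the density of $\nu$ by a constant and integrate over $w\in\mathbb R^S$. With Lemma 1(ii), this gives w.h.p.
$$p_{\pi_i}(x_i)\le C\det(x_{\pi_i}^\top x_{\pi_i})^{-1/2}\le e^{-(\gamma-\epsilon)St}.$$

Now let $T\ne\pi_i$ and fix $w$. Given the network, $x_i-x_Tw$ has law $\mathcal N(0,vI_N)$ for some $v\ge\operatorname{Var}(X_i\mid X_T)$. Hence $\mathbb E\phi_i(x_i-x_Tw)=(2\pi(v+\sigma_i^2))^{-N/2}$. On the event of Lemma 2, it follows that
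$$\mathbb E[p_T(x_i)\mid\text{network}]\le e^{-(\gamma-\epsilon)Nt}.$$
At most $Sn_i^{S-1}$ sets $T\ne\pi_i$ meet $\pi_i$. By Markov's inequality, their total contribution to the numerator of (7) is w.h.p. at most $n_i^{S-1}e^{-(\gamma-2\epsilon)Nt}$.

Substituting these bounds in (7), w.h.p.
$$\max_{j\in\pi_i}q_{ij}\le C\big(n_i^{-S}e^{(\gamma(N-S)+3N\epsilon)t}+n_i^{-1}e^{4N\epsilon t}\big).$$
Since $t^{-1}\log n_i\to b$ in probability and $\gamma(N-S)<bS$, both terms vanish when $\epsilon$ is small.

(b) Let $\alpha$ attain the minimum in (2). If $\gamma=0$, set $\ell=(\log M)^{2/\alpha}$. If $\gamma<0$, let $\ell\to\infty$ so slowly that $N\log\ell=o(\log M)$. In both cases $N\log\ell=o(\log M)$, and Lemma 1(i) gives
$$\Pr\{|x_i|>\ell\sqrt N\}\le\mathbb E\|X_i\|^\alpha/\ell^\alpha\to0.$$
The ball of radius $\ell\sqrt N$ has volume at most $(2\pi e\ell^2)^{N/2}$. So (8) gives $\bar p(x_i)\ge M^{-1/2}(2\pi e\ell^2)^{-N/2}$ w.h.p. Every $p_T$ is at most $(2\pi)^{-N/2}$. Hence w.h.p.
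$$\max_jq_{ij}\le\frac S{n_i}M^{1/2}(e\ell^2)^{N/2},$$
which tends to zero in probability. $\square$

***Proof of Theorem 1(B) and (C).***

In (B) we may assume $N\ge S$, since a procedure can ignore samples. Suppose a procedure outputs at most $cM$ pairs, and fix $\delta>0$. The output pairs with posterior probability at most $\delta$ contain at most $\delta cM$ true edges in expectation. By Lemma 6, the expected number of true edges with posterior probability above $\delta$ is $o(M)$. Letting $\delta\to0$ completes the proof. $\square$

***Proof of Proposition 1.***

Fix $w_0$ with $\Pr\{|w|\le w_0\}\ge1/2$. Let $I$ be the set of nodes that have exactly one of the roots $1,2$ as a parent, with a weight of modulus at most $w_0$ on that edge. The events $\{i\in I\}$ are independent and have probabilities of order $1/i$. So $|I|\to\infty$ in probability.

Reveal the order and the whole network, except for which root $\xi_i\in\{1,2\}$ is the parent of each $i\in I$. Subtracting the known contributions from each column is an invertible transformation of the data. For $i\in I$, it leaves $w_ix_{\xi_i}+e_i$, where $w_i$ is known and $e_i$ is the noise column. For all other nodes it leaves pure noise.

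Given $x_1$ and $x_2$, recovering the skeleton thus requires solving $|I|$ independent tests between two equally likely Gaussians. Each has error probability at least $\Phi(-w_0|x_1-x_2|/2)$, where $\Phi$ is the standard normal distribution function. Since $|x_1-x_2|$ is bounded in probability, the chance of solving them all tends to zero. $\square$

### Proofs for Commonly Used Bayesian Networks

***Proof of Corollary 1.***

By Theorem 1, it suffices to show that $S/2<\gamma<S$. Since $m(2)=7/4$, we have $\gamma\le7S/8-1/2<S$.

For the lower bound, we show that $m(\alpha)>(1+\alpha)/2$ on $(0,2]$. For $\alpha\le1$, Jensen's inequality gives $m(\alpha)\ge e^{\alpha\mathbb E\log|w|}>1$, because $\mathbb E\log|w|=\frac53\log2-1>0$. For $1<\alpha\le2$,
$$m(\alpha)\ge(5/4)^\alpha>1+\alpha/4\ge(1+\alpha)/2.$$
Since $S\ge2$, it follows that $Sm(\alpha)-1>S\alpha/2$ throughout $(0,2]$. The minimum in (2) is attained, so $\gamma>S/2$. $\square$

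***Proof of Theorem 2 (Depth and samples).***

Fix $a\in(0,\kappa)$, let $t=\lfloor a\log W\rfloor$, and let $i$ be uniform in $V_t$.

Suppose $a\gamma(N-S)>S$. The residual norm for the true parent set is bounded in probability. By Lemma 2 and (3), the probability that some wrong set has residual norm at most $e^{\epsilon t}$ is at most
$$o(1)+W^Se^{-(\gamma-2\epsilon)(N-S)t}.$$
This vanishes for small $\epsilon$. So best subset regression recovers $\pi_i$ w.h.p.

Suppose $a\gamma(N-S)<S$. The posterior probability of the true set $\pi_i$ is at most $\max_{j\in\pi_i}q_{ij}$. So for every procedure and every $\delta>0$,
$$\Pr\{\hat\pi_i=\pi_i\}\le\delta+\Pr\Big\{\max_{j\in\pi_i}q_{ij}>\delta\Big\}.$$
By Lemma 6(a) with $b=1/a$, the success probability tends to zero.

Averaging over $a\in(0,\kappa)$ and applying bounded convergence gives the stated fraction. $\square$
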